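# Optimal oracle inequalities for sample splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for model selection compare with $p$ estimators trained on $N-n$ of the $N$ observations, and have a remainder of order $(\log p)/n$. We ask whether a procedure that may reuse the data in any way can do better, and whether $n$ has to be fixed in advance. For least squares, we characterize up to constants which remainders can be attained simultaneously when each candidate has its own $n$. The criterion is an inequality of Kraft type. It implies that no form of cross-validation improves the worst-case order of the remainder of a single split. It also implies that all split ratios can be handled at once at an extra cost of order $\log(N/n)/n$, and that this cost is unavoidable. For $n\ge N^{1-\epsilon}$, the lower bounds hold even with a known design and Gaussian errors.

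## 1. Introduction

Let $Z_1,\dots,Z_N$ be i.i.d. with distribution $P$, and let $A_1,\dots,A_p$ be estimation algorithms. A standard way of combining them is to train each on $Z_{n+1},\dots,Z_N$, and to select or average the fits using the test set $Z_1,\dots,Z_n$. Conditionally on the training set, the fits form a fixed dictionary. Mitchell and van de Geer [17] analyze this conditional problem under general margin and tail conditions, and distinguish it from the full sample splitting problem.

The full problem raises two further questions. Can one do better than a single split, for instance by cross-validation? And must the test size be chosen beforehand, although its best value depends on unknown learning curves? We answer both in the minimax sense.

For a fixed dictionary, the progressive mixture rule gives a sharp oracle inequality with remainder of order $(\log p)/n$, see [6], [24], [10] and [3]. This order is optimal in the conditional problem [22]. Procedures with several splits are studied in [23], [20], [12] and [16], and surveyed in [2]. For general algorithms, their remainders have the same order as for one split, which is $V(\log p)/N$ in the $V$-fold case. However, the lower bound of [22] gives only $(\log p)/N$ for procedures that use the whole sample freely. This leaves a gap of a factor $N/n$. For structured candidates, such as affine estimators, splitting can in fact be avoided, see [19] and its references.

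Several negative results concern the estimation of risks. Limitations of cross-validation estimates are shown in [11] and [18], and limitations of black-box tests for comparing algorithms in [15]. These do not rule out predicting as well as the best algorithm. Our lower bounds concern prediction, and apply to all estimators, including those that know the algorithms completely.

### 1.1. Notation

Let $\gamma_f$, $f\in\mathbf F$, be loss functions. Let $f_0\in\mathbf F$ minimize the risk, and write $\mathcal E(f):=P(\gamma_f-\gamma_{f_0})\in[0,\infty]$. In regression, $Z=(X,Y)$, the loss is quadratic, and $\mathcal E(f)=P(f-f_0)^2$.

Candidate $j$ consists of an algorithm $A_j$ and a test size $n_j\in\{0,\dots,N\}$. The same algorithm may occur with several test sizes. We put
$$\hat f_j:=A_j(Z_{n_j+1},\dots,Z_N),\qquad \mathcal E_j:=\mathcal E(\hat f_j),\qquad m_j:=n_j+1 .$$
Likewise, $m:=n+1$. An estimator $\hat f$ is any measurable, possibly randomized, function of the whole sample, and $\hat{\mathcal E}:=\mathcal E(\hat f)$. The expectation $\mathbf E$ is over the whole sample. Lebesgue measure is denoted by $|\cdot|$.

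**Definition 1.1.** *Fix the test sizes and a set $\mathcal P$ of distributions. The remainders $\Delta_1,\dots,\Delta_p$ are attainable in $\mathcal P$ if, for every choice of the algorithms, there is an estimator with*
$$\mathbf E\hat{\mathcal E}\le \mathbf E\mathcal E_j+\Delta_j\qquad\text{for all } j\text{ and all }P\in\mathcal P .$$

### 1.2. Goal

Our goal is to describe the attainable remainders. For bounded regression and $1/m_j\le\Delta_j\le1$, we show that up to universal constants they are exactly the solutions of
$$\sum_{j=1}^p\frac{e^{-m_j\Delta_j}}{m_j}\ \le\ \min_{1\le j\le p}\Delta_j . \tag{1}$$

With a common test size $n$, this gives the order $(\log p)/(n+1)$. So the remainder $V(\log p)/N$ of $V$-fold cross-validation cannot be improved by any method.

With each of $p$ algorithms taken at all dyadic test sizes, (1) gives the order
$$\frac{\log p+\log(N/m)}{m}.$$
One estimator attains this for all these sizes at once, and the second logarithm is necessary.

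### 1.3. Convex loss

The upper bound needs only a rule for updating the weights of two functions.

**Condition 1.1.** *The set $\mathbf F$ and the function $\mathcal E$ are convex. There are $\eta>0$ and a measurable rule $w^+=w^+(w,f,g,Z)\in[0,1]$, not depending on $P$, such that for all $w\in[0,1]$ and $f,g\in\mathbf F$, with $h:=wf+(1-w)g$,*
$$\eta\mathcal E(h)+P\log\frac1{w^+}\le\eta\mathcal E(f)+\log\frac1w, \tag{2}$$
$$\eta\mathcal E(h)+P\log\frac1{1-w^+}\le\eta\mathcal E(g)+\log\frac1{1-w}. \tag{3}$$

**Lemma 1.1.** *Condition 1.1 holds in the following cases.*

*(i) Density estimation or classification with logarithmic loss, with $\eta=1$.*

*(ii) Regression with $\mathbf E(Y^2|X)\le M^2$ and $\mathbf F=\{f:\|f\|_\infty\le M\}$, with $\eta=1/(32M^2)$.*

Case (ii) allows power tails. It also covers unbounded candidates, since truncating them at $\pm M$ does not increase their risk.

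### 1.4. Organization of the paper

Section 2 gives the upper bound. Section 3 gives lower bounds for all test sizes, and Section 4 gives lower bounds for a known design and a fixed noise distribution. The characterization (1) is in Section 5. Section 6 contains the proofs.

## 2. Nested splits

Order the candidates so that $n_1\ge\dots\ge n_p$, and choose numbers $x_j\ge0$. We insert the candidates one at a time. Each runs a progressive mixture against the aggregate of its predecessors.

The index $t$ counts the test observations not yet used. Put $h_{1,t}:=\hat f_1$ for $0\le t\le n_1$. For $j\ge2$, start from $w_{j,n_j}:=1/(1+e^{x_j})$, and for $t=n_j,\dots,0$ define
$$g_{j,t}:=\frac1{m_{j-1}}\Big(\sum_{s=n_j+1}^{n_{j-1}}h_{j-1,s}+m_jh_{j-1,t}\Big),\qquad h_{j,t}:=w_{j,t}\hat f_j+(1-w_{j,t})g_{j,t}.$$
For $t\ge1$, update $w_{j,t-1}:=w^+(w_{j,t},\hat f_j,g_{j,t},Z_t)$. The estimator is
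$$\hat f:=\frac1{m_p}\sum_{t=0}^{n_p}h_{p,t}.$$
Protecting one expert by a very unequal prior is a known device in online learning [9]. The role of $g_{j,t}$ is to let all stages share their test observations.

**Theorem 2.1.** *Under Condition 1.1, for every $j$, almost surely,*
$$\mathbf E\big(\hat{\mathcal E}\,\big|\,Z_{n_j+1},\dots,Z_N\big)\le\mathcal E_j+\frac1\eta\Big(\frac{x_j}{m_j}+\sum_{k=1}^p\frac{e^{-x_k}}{m_k}\Big).$$

Now take each of $p$ algorithms with all $m\in\{1,2,4,\dots\}$, $m\le N$, and write
$$\mathcal E_*(n):=\min_j\mathcal E\big(A_j(Z_{n+1},\dots,Z_N)\big).$$
Choose $x=\log p+2\log(N/m)$. The sum in Theorem 2.1 is then $\sum_m m/N^2\le2/N$, which gives the following.

**Corollary 2.1.** *Under Condition 1.1,*
$$\mathbf E\hat{\mathcal E}\le\min_{m=1,2,4,\dots\le N}\Big\{\mathbf E\mathcal E_*(m-1)+\frac{\log p+2\log(N/m)+2}{\eta m}\Big\}.$$

Letting $N/m\to\infty$ slowly gives a comparison with the fits on the full sample.

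**Corollary 2.2.** *(Asymptotics) Let $\eta$ be fixed. Suppose that $\mathbf E\mathcal E_*(0)\gg\log(2p)/N$, and that $\mathbf E\mathcal E_*(n)/\mathbf E\mathcal E_*(0)\to1$ whenever $n/N\to0$. Then*
$$\limsup\ \mathbf E\hat{\mathcal E}/\mathbf E\mathcal E_*(0)\le1 .$$

## 3. Lower bounds, arbitrary design

Let $\mathcal P_b$ be the regression model of all distributions on $[0,1]\times[-1,1]$.

### 3.1. Leading constant one

**Theorem 3.1.** *If $\Delta_1,\dots,\Delta_p$ are attainable in $\mathcal P_b$, then for every $k$,*
$$\sum_{j\ne k:\ \Delta_j\le1/4}\frac{e^{-16m_j\Delta_j}}{m_j}\le128e^4\Delta_k .$$

In the construction, each subset of $d\approx N/n$ observations carries a weak hint about the product of its responses. A prediction loses little when $n$ observations are withheld, because most subsets avoid them. But each hint is shared by $d$ observations, so the whole sample contains only as much evidence as $N/d\approx n$ test points. The hints are stored in the covariates by secret sharing, in the spirit of [21].

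**Corollary 3.1.** *There are universal constants $c,C>0$ such that the following holds in $\mathcal P_b$.*

*(i) If $p\ge2$ candidates have test size $n$, and a common remainder $\Delta$ is attainable, then*
$$\Delta\ge c\min\{1,(\log p)/m\}.$$

*(ii) Let $p\ge2$ algorithms each be taken at two different test sizes $n_0$ and $n$. If the remainders $L(\log p)/N$ at $n_0$ and $\Delta$ at $n$ are attainable together, then*
$$\Delta\ge\min\Big\{\frac14,\ \frac1{16m}\log\frac{\sqrt p\,N}{CLm}\Big\}.$$

*Proof.* Assume $\Delta\le1/4$. In (i), Theorem 3.1 gives $(p-1)e^{-16m\Delta}\le Cm\Delta$. In (ii), take $k$ with test size $n_0$. Then $pe^{-16m\Delta}\le CLm(\log p)/N$, and we use $\log p\le\sqrt p$. □

By (ii), an estimator with the optimal remainder at $n_0=\lfloor N/2\rfloor$ must pay the logarithm of Corollary 2.1 at much smaller test sizes. This resembles the price of adaptation in pointwise estimation, see [14] and [5].

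### 3.2. Larger leading constants

The inequalities of [17] allow a leading constant above one. This does not change the order of the remainder for a given test size.

**Theorem 3.2.** *Let $L\ge1$, $p\ge2$ and $0\le n\le N$. There are $p$ algorithms with test size $n$ such that, for every estimator, some $P\in\mathcal P_b$ satisfies*
$$\mathbf E\hat{\mathcal E}\ge L\min_j\mathbf E\mathcal E_j+\frac cL\min\Big\{1,\frac{\log p}m\Big\}.$$
*Here $c>0$ is universal.*

## 4. Lower bounds, known design and noise

The examples of Section 3 use noiseless responses, and noise destroys long products of responses. We now show that the conclusion survives in the usual noisy models.

Fix distributions $\nu_1\ll\nu_0$ on $\mathbf R$ with finite variances, where $\nu_0$ has mean $0$ and $\nu_1$ has mean $a\ne0$. With $\ell:=d\nu_1/d\nu_0$, put
$$\chi_2:=\nu_0\ell^2-1,\qquad\chi_3:=\nu_0\ell^3-1 ,$$
and assume $\chi_3<\infty$. Then $0<\chi_2\le\chi_3$.

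In the model $\mathcal P(\nu_0,\nu_1)$, the covariate $X$ is uniform on $[0,1]$. For an unknown Borel set $U$, the response has law $\nu_1$ if $X\in U$, and $\nu_0$ otherwise. Thus $f_0=a1_U$. Examples are Gaussian errors, the double Pareto errors of [17], and noisy binary responses. In this section, constants depend only on $(\nu_0,\nu_1)$.

**Lemma 4.1.** *There are positive constants $\epsilon,c_1,C_1,N_0$ with the following property. If $N\ge N_0$ and $m\ge N^{1-\epsilon}$, there is a random set $U$ of non-random measure, inside a fixed interval of length at most $C_1N^{-11/12}$, such that:*

*(a) For an independent copy $U'$, $\ \mathbf E\exp\big((N+m)\chi_2|U\cap U'|\big)\le C_1$.*

*(b) Some estimator based on $N-n$ observations has a risk, averaged over $U$, at least $c_1/m$ below that of the zero function. It vanishes outside the interval and uses only the observations inside it.*

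Property (a) says that $N$ observations cannot reliably detect the signal. Property (b) says that $N-n$ observations nevertheless improve prediction by order $1/m$, which can be much larger than $1/N$.

The set $U$ is built on a tree. Its moment recursions are of the kind used for hierarchical polymers [8], and overlap computations of this type are standard in combinatorial testing [1].

**Theorem 4.1.** *There are constants $\epsilon>0$, $C$ and $N_0$ such that the following holds. Let $N\ge N_0$, and let $m_j\ge N^{1-\epsilon}$ and $\Delta_j\le N^{-2/3}$ for all $j$. If $\Delta_1,\dots,\Delta_p$ are attainable in $\mathcal P(\nu_0,\nu_1)$, then for every $k$,*
$$\sum_{j\ne k}\frac{e^{-Cm_j\Delta_j}}{m_j}\le C\Delta_k .$$

The proof of Corollary 3.1 applies again in this range. In particular, in Gaussian regression with uniform design, $V(\log p)/N$ is the optimal remainder for $2\le V\le N^\epsilon$ and $\log p\le N^{1/3-\epsilon}$.

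**Corollary 4.1.** *Theorem 4.1, with $2\Delta_j$ in place of $\Delta_j$, also holds for Kullback–Leibler loss and the densities $1+y1_U(x)/2$ with respect to the uniform distribution on $[0,1]\times\{-1,1\}$.*

## 5. General test sizes

The preceding bounds combine into our main result.

**Theorem 5.1.** *Let the test sizes be arbitrary, and let $1/m_j\le\Delta_j\le1$ for all $j$. There is a universal $c>0$ such that, in $\mathcal P_b$:*

*(i) If (1) holds, the remainders $64\Delta_j$ are attainable.*

*(ii) If the remainders $c\Delta_j$ are attainable, then (1) holds.*

*The same is true in $\mathcal P(\nu_0,\nu_1)$, with constants depending on $(\nu_0,\nu_1)$, provided that $N\ge N_0$, and that $m_j\ge N^{1-\epsilon}$ and $\Delta_j\le N^{-2/3}$ for all $j$.*

*Proof.* For (i), use Theorem 2.1 with $x_j=m_j\Delta_j$, and Lemma 1.1(ii).

For (ii), let $k$ minimize $\Delta_k$, and apply Theorem 3.1 or 4.1 to the remainders $c\Delta_j$. For small $c$, this gives
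$$\sum_{j\ne k}\frac{e^{-m_j\Delta_j}}{m_j}\le\frac{\Delta_k}2 .$$
The term $j=k$ is at most $1/(em_k)\le\Delta_k/e$. □

**Remark.** The lower bounds are for the worst case over algorithms, and are compatible with cross-validation doing better for stable ones. We have not determined the largest admissible $\epsilon$ in Section 4, and make no claim there about smaller test sets. The necessity of the factor $\log(N/m)$ is proved only for leading constant one.

## 6. Proofs

### 6.1. Proofs for Sections 1 and 2

**Proof of Lemma 1.1.** (i) Take the Bayes update $w^+=wf(Z)/h(Z)$, with $w^+=w$ if $h(Z)=0$. Then (2) and (3) are equalities whenever their right-hand sides are finite.

(ii) We combine a clipped multiplicative update, as in [7], with a partly linearized loss, as in [13]. Let $\psi$ be truncation to $[-1/2,1/2]$. Then $\log(1+\psi(u))\ge u-u^2$ for all real $u$. Put
$$\delta:=f-g,\qquad\zeta:=\delta\Big(2Y-\frac{f+g}2-h\Big),\qquad w^+:=w\big(1+(1-w)\psi(\eta\zeta)\big).$$
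Then $1-w^+=(1-w)(1-w\psi(\eta\zeta))$, and
$$\gamma_h-\gamma_f=(1-w)(\zeta-\delta^2/2),\qquad\gamma_h-\gamma_g=w(-\zeta-\delta^2/2).$$
Moreover $P\zeta^2\le16M^2P\delta^2$, so $\eta P\zeta^2\le P\delta^2/2$. For $w>0$, concavity of the logarithm gives
$$P\log\frac{w^+}w\ge(1-w)P(\eta\zeta-\eta^2\zeta^2)\ge\eta\big(\mathcal E(h)-\mathcal E(f)\big).$$
This is (2), and (3) follows by symmetry. □

**Proof of Theorem 2.1.** Let $\mathcal F_t:=\sigma(Z_{t+1},\dots,Z_N)$. For $t\le n_j$, the quantities $\hat f_j$, $g_{j,t}$, $w_{j,t}$ and $h_{j,t}$ are $\mathcal F_t$-measurable, while $Z_t$ is independent of $\mathcal F_t$. Use an extra observation $Z_0$ to define $w_{j,-1}$. Put
$$\bar{\mathcal E}_j:=\frac1{m_j}\sum_{t=0}^{n_j}\mathcal E(h_{j,t}).$$
By convexity, $\hat{\mathcal E}\le\bar{\mathcal E}_p$, and for $j\ge2$,
$$\frac1{m_j}\sum_{t=0}^{n_j}\mathcal E(g_{j,t})\le\bar{\mathcal E}_{j-1}.$$

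Apply (2) conditionally on $\mathcal F_t$, successively for $t=0,\dots,n_j$. All terms are non-negative, so the last logarithm can be dropped. This gives
$$\mathbf E(\bar{\mathcal E}_j|\mathcal F_{n_j})\le\mathcal E_j+\frac{\log(1+e^{x_j})}{\eta m_j}\le\mathcal E_j+\frac{x_j+e^{-x_j}}{\eta m_j}.$$
This also holds for $j=1$, as $\bar{\mathcal E}_1=\mathcal E_1$. In the same way, (3) gives for $k\ge2$
$$\mathbf E(\bar{\mathcal E}_k|\mathcal F_{n_k})\le\mathbf E(\bar{\mathcal E}_{k-1}|\mathcal F_{n_k})+\frac{e^{-x_k}}{\eta m_k}.$$
For $k>j$ we have $\mathcal F_{n_j}\subseteq\mathcal F_{n_k}$. Conditioning on $\mathcal F_{n_j}$ and combining these bounds for $k=j+1,\dots,p$ proves the claim. □

### 6.2. Preparatory lemma

By convexity, it suffices to prove the lower bounds for non-randomized estimators. Let $(X_0,Y_0)$ be a new observation. For a prediction $h$, depending on the sample and on $X_0$, define
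$$\operatorname{gain}(h):=\mathbf E(2Y_0h-h^2).$$
This is the risk of the zero function minus the risk of $h$.

In Theorems 3.1 and 4.1, candidate $k$ will be the zero function. We construct a null prior, under which $f_0=0$, and a prior for each other candidate $j$. Expectations averaged over these priors are written $\mathbf E_0$ and $\mathbf E_j$. If $\hat f$ attains the remainders, then $h=\hat f(X_0)$ satisfies
$$\mathbf E_0h^2\le\Delta_k,\qquad2\,\mathbf E_j(Y_0h)\ge\operatorname{gain}_j(\hat f_j)-\Delta_j. \tag{4}$$
We shall write $\mathbf E_j(Y_0h)=\mathbf E_0(\phi_jh)$, and apply a version of the constrained risk inequality [5] for many alternatives.

**Lemma 6.1.** *Let $G_j,B_j>0$. Suppose that $\mathbf E_0h^2\le\Delta$, that $\mathbf E_0(\phi_jh)\ge G_j/4$ and $\mathbf E_0\phi_j^2\le B_j$ for all $j$, and that $32\Delta\,\mathbf E_0(\phi_i\phi_j)\le G_iG_j$ for $i\ne j$. Then*
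$$\Sigma:=\sum_jG_j^2/B_j\le32\Delta .$$

**Proof.** Put $\phi:=\sum_j(G_j/B_j)\phi_j$. Then
$$\Sigma^2/16\le(\mathbf E_0\phi h)^2\le\Delta\,\mathbf E_0\phi^2\le\Delta\Sigma+\Sigma^2/32 . \qquad\square$$

### 6.3. Proofs for Section 3

**Proof of Theorem 3.1.** Candidates with $\Delta_j>1/4$ are taken to be zero and are ignored. For each remaining $j\ne k$, define the following, omitting the index $j$:
$$d:=1+\Big\lfloor\frac N{2n+1}\Big\rfloor,\qquad K:=\binom N{d-1},\qquad K':=\binom{N-n}{d-1},$$
$$G:=\max\Big\{2\Delta,\frac1{2m}\Big\},\qquad\beta^2:=\frac{2G}{K'} .$$
A union bound gives $K'/K\ge1-n(d-1)/N\ge1/2$. Also $(N+1)/d\le2n+1$. Hence
$$K\le2K',\qquad\binom{N+1}d=\frac{N+1}dK\le4mK'. \tag{5}$$
Since $2G\le1$, we have $\beta\le1$.

*The priors.* Let $T$ be large. For each $j$, each $d_j$-subset $S\subseteq\{1,\dots,T\}$ and each $u\in S$, fix a sign $r_{j,S,u}$. The covariate consists of a uniform index $u\in\{1,\dots,T\}$ together with all the signs $r_{j,S,u}$, $S\ni u$. It takes finitely many values, which we code as points of $[0,1]$.

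Under the null prior, the signs are independent and uniform, and $Y$ is a uniform sign independent of $X$.

Under prior $j$, we draw independent uniform signs $\sigma_1,\dots,\sigma_T$, and the response at index $u$ is $\sigma_u$. Given $\sigma$, the vectors $(r_{j,S,u})_{u\in S}$ are independent, with density
$$1+\beta\prod_{u\in S}r_{j,S,u}\sigma_u$$
relative to the uniform distribution. The signs belonging to the other candidates stay independent and uniform.

We may truncate $\hat f$ to $[-1,1]$. The indices $u_0,\dots,u_N$ of the observations are distinct with probability tending to one as $T\to\infty$. From now on we condition on this event. This changes (4) only by $o(1)$, uniformly over bounded predictions.

For a $d$-subset $S\subseteq\{0,\dots,N\}$, let $W_S$ be the product of the signs attached to the set $\{u_i:i\in S\}$, and put
$$V_S:=W_S\prod_{i\in S}Y_i .$$
Any set with an unobserved member integrates out. Hence the density of $(Z_0,\dots,Z_N)$ under prior $j$, relative to the null, is
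$$\Lambda_j=\prod_S(1+\beta V_S).$$
Under the null, the $W_S$ and the responses are independent uniform signs. Under prior $j$, the $V_S$ are independent with mean $\beta$.

*The candidate.* Candidate $j$ predicts
$$h_j:=\frac\beta2\sum_SW_S\prod_{i\in S\setminus\{0\}}Y_i ,$$
truncated to $[-1,1]$, and predicts zero if its indices are not distinct. The sum is over the $K'$ sets consisting of $0$ and $d-1$ training indices. Before truncation, $Y_0h_j=\frac\beta2\sum_SV_S$. Therefore
$$\mathbf E_j(Y_0h_j)=G,\qquad\mathbf E_jh_j^2\le\frac{2G+4G^2}4\le G .$$
Truncation does not reduce the gain, so the gain is at least $G$. By (4) and $G\ge2\Delta$, we get $\mathbf E_j(Y_0h)\ge G/4-o(1)$.

*The second moment.* We have $\mathbf E_j(Y_0h)=\mathbf E_0(\phi_jh)$, where $\phi_j$ is the average of $Y_0\Lambda_j$ over $Y_0$. Expand $\Lambda_j$ as a sum over families of $d$-sets. Only the families with an odd number of sets containing $0$ contribute to $\phi_j$, and their monomials are orthonormal. Each such family has at least one set containing $0$. So, by (5),
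$$\mathbf E_0\phi_j^2\le K\beta^2(1+\beta^2)^{\binom{N+1}d}\le4Ge^{8mG}.$$
The $\phi_j$ of different candidates are orthogonal, since they involve different signs.

Bessel's inequality and $T\to\infty$ now give
$$\Delta_k\ge\sum_j\frac{(G_j/4)^2}{4G_je^{8m_jG_j}}\ge\sum_j\frac{e^{-4-16m_j\Delta_j}}{128\,m_j}. \qquad\square$$

**Proof of Theorem 3.2.** The construction is a variant of the tribes function [4]. Put
$$r:=\min\{\lfloor\log_2p\rfloor,m\},\qquad\rho:=\frac1{2m},\qquad\theta:=(1-\rho)^N,\qquad\alpha:=\frac1{1024L},\qquad K:=\lceil\alpha/\theta\rceil .$$
Then $s:=rK\rho\theta$ satisfies $\alpha r/(2m)\le s\le1$.

Take $rK$ unknown bits $b_e$, arranged in $r$ groups of size $K$. Let $X=(\xi_e)$ have independent Bernoulli$(\rho)$ entries, and let
$$Y=f_b(X):=\frac12\Big(\sum_e\xi_eb_e\bmod2\Big)+\frac14\sum_{e=1}^{rK}2^{-e}\xi_eb_e .$$
We say that an observation hits $e$ if $\xi_e=1$. It reveals exactly the bits that it hits.

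Draw $b$ uniformly. The new observation hits a bit missed by the whole sample with probability $1-(1-\rho\theta)^{rK}\ge s/2$. Flipping such a bit leaves the sample unchanged, and changes $Y_0$ by at least $1/4$. Thus every estimator has average risk at least $(s/2)/64=s/128$.

There is one candidate for each of the $2^r\le p$ possible lists of group parities, repeated if necessary. It reads off the bits hit by its training set. In a group with exactly one missing bit, it infers that bit from the parity. It sets the remaining bits to zero, and outputs the corresponding $f_b$.

The candidate with the correct list errs only if the new observation hits a missing bit whose group has a second missing bit. Since $(1-\rho)^n\ge1/2$, this has probability at most
$$rK\rho(K-1)(1-\rho)^{2(N-n)}\le4s(K-1)\theta\le4s\alpha .$$
Its loss is at most one. So for some $b$,
$$\mathbf E\hat{\mathcal E}-L\min_j\mathbf E\mathcal E_j\ge\frac s{128}-4L\alpha s=\frac s{256}\ge\frac{\alpha r}{512\,m}. \qquad\square$$

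### 6.4. Proofs for Section 4

For a sample of size $t$, let $\Lambda_U:=\prod_{i:X_i\in U}\ell(Y_i)$ be the likelihood ratio with respect to $f_0=0$. Then
$$\mathbf E_0\Lambda_U\Lambda_{U'}=(1+\chi_2|U\cap U'|)^t,\qquad\mathbf E_0\Lambda_U\Lambda_{U'}\Lambda_{U''}=(1+\chi_2\mu_2+\chi_3\mu_3)^t. \tag{6}$$
Here $\mu_2$ and $\mu_3$ are the measures of the points lying in exactly two, and in all three, of the sets.

**Proof of Lemma 4.1.** If $m>N/30$, take $U=[0,1/N]$ and the estimator $a1_U$. Assume from now on that $m\le N/30$.

*Step 1: the random set.* Fix an integer $R\ge\max\{e^7,16^{\chi_3/\chi_2}\}$. A structure of depth $0$ is one interval of length $\delta$, called a cell, and its random set is the whole cell.

A structure of depth $i+1$ consists of $R$ groups, each made of $2R$ disjoint structures of depth $i$. In each group, independently, choose one structure uniformly and draw its random set. The random set of depth $i+1$ is the union of these $R$ sets. At depth $i$, the structure has length $(2R^2)^i\delta$, and the set has measure $R^i\delta$.

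Let $q$ be the number of cells common to two independent copies. In each group, they choose the same structure with probability $1/(2R)$. So at depth $i$,
$$\mathbf E(1+y)^q=1+F^i(y),\qquad F(z):=\Big(1+\frac z{2R}\Big)^R-1, \tag{7}$$
where $F^i$ is the $i$-th iterate.

The function $F$ is increasing and strictly convex, with $F(0)=0$, $F(2)<2$ and $F(3)>3$. It therefore has a fixed point $z_*\in(2,3)$, with $\lambda:=F'(z_*)>1$. Moreover, $F''\le2$ on $[0,4]$.

*Step 2: the cell length and the depth.* Put $t_0:=N-n$ and $t_1:=N+m$. Choose $\delta$ so that $e^{\chi_2\delta t_0}=1+z_*$. Thus $\delta$ is of order $1/N$. Define
$$z_0:=e^{\chi_2\delta t_1}-1,\qquad z_i:=F^i(z_0),\qquad\omega_i:=z_i-z_* .$$
Since $m/N\le(t_1-t_0)/t_0\le3m/N\le1/10$, we have $m/N\le\omega_0\le18m/N<1$.

Take as depth the largest $I$ with $\omega_I\le1$. For $i\le I$,
$$\lambda\omega_i\le\omega_{i+1}\le\lambda\omega_i(1+\omega_i).$$
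Hence $\sum_{i\le I}\omega_i\le\lambda/(\lambda-1)$, and
$$\lambda^I\omega_0\le1<\omega_{I+1}\le\lambda^{I+1}\omega_0\,e^{\lambda/(\lambda-1)} .$$
It follows that
$$cN/m\le\lambda^I\le N/m. \tag{8}$$

Set $\epsilon:=\log\lambda/(12\log(2R^2))$. Then $m\ge N^{1-\epsilon}$ implies $(2R^2)^I\le N^{1/12}$, which gives the required length of the interval. Since $z_I\le4$, (7) proves (a).

*Step 3: the third moment.* For three independent copies, put $s:=\chi_2\mu_2+\chi_3\mu_3$. Let $v_i:=\mathbf Ee^{t_1s}$ at depth $i$. Since $t_1\le2t_0$,
$$v_0=e^{\chi_3\delta t_1}\le16^{\chi_3/\chi_2}\le R .$$
In each group, exactly two copies choose the same structure with probability at most $3/(2R)$. All three do so with probability $1/(2R)^2$. Therefore
$$v_{i+1}\le\Big(1+\frac{3z_i}{2R}+\frac{v_i}{4R^2}\Big)^R\le\exp\Big(\frac{3z_i}2+\frac{v_i}{4R}\Big).$$
As $z_i\le4$, induction gives $v_i\le R$ for all $i\le I$.

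*Step 4: the gain.* With $t_0$ observations, let $\Lambda$ and $\phi(x)$ be the averages over $U$ of $\Lambda_U$ and of $a1_U(x)\Lambda_U$. Use the posterior mean $\phi/\Lambda$, with $0/0:=0$. It vanishes outside the interval and depends only on the observations inside it. Writing $\|\cdot\|$ for the norm in $L_2[0,1]$, its gain is
$$\mathbf E_0\frac{\|\phi\|^2}\Lambda\ge\frac{(\mathbf E_0\|\phi\|^2)^2}{\mathbf E_0(\Lambda\|\phi\|^2)}, \tag{9}$$
by the Cauchy–Schwarz inequality.

For large $N$ we have $t_0(\chi_2\delta q)^2\le1$, because $q^2\le R^{2I}\le N^{1/12}$. So (6) and $\log(1+u)\ge u-u^2$ give
$$\mathbf E_0\|\phi\|^2=a^2\delta\,\mathbf E\big[q(1+\chi_2\delta q)^{t_0}\big]\ge\frac{a^2\delta}e\,\mathbf E\big[q(1+z_*)^q\big].$$
Differentiating (7) at $z_*$ shows that the last expectation equals $(1+z_*)\lambda^I$. By (8), $\mathbf E_0\|\phi\|^2\ge c/m$.

For the denominator, use $\chi_2\delta q\le s$ and $s\le e^{ms}/m$. By (6) and Step 3,
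$$\mathbf E_0(\Lambda\|\phi\|^2)=a^2\,\mathbf E\big[\delta q(1+s)^{t_0}\big]\le\frac{a^2}{\chi_2m}\,\mathbf Ee^{t_1s}\le\frac{a^2R}{\chi_2m}.$$
Inserting both bounds in (9) proves (b). □

**Proof of Theorem 4.1.** By splitting the binary digits of $X$, we may regard it as a vector $(X^1,\dots,X^p)$ of independent uniform variables. The null is $f_0=0$, and we may truncate $\hat f$ to be bounded.

For $j\ne k$, put
$$r_j:=\max\{1,\lceil2m_j\Delta_j/c_1\rceil\},\qquad G_j:=c_1r_j/m_j\ge2\Delta_j .$$
Let $U_j$ be the union of $r_j$ independent copies of the set of Lemma 4.1 for the test size $n_j$, placed in disjoint intervals. Since $r_j\le CN^{1/3}$, these fit in $[0,1]$ for large $N$, and
$$|U_j|\le CN^{-7/12},\qquad|U_j|/G_j\le CN^{1/12}. \tag{10}$$

Under prior $j$, $f_0(X)=a1\{X^j\in U_j\}$. Candidate $j$ is the sum of the $r_j$ estimators from Lemma 4.1(b). Their supports are disjoint, and each uses only its own interval, so their gains add up to at least $G_j$. By (4), $\mathbf E_0(\phi_jh)\ge G_j/4$. Here $\phi_j$ is the average, over prior $j$, of $f_0(X_0)$ times the likelihood ratio of all $N$ observations.

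Put $s:=\chi_2|U_j\cap U_j'|$. By (6) and Lemma 4.1(a),
$$\mathbf E_0\phi_j^2=\frac{a^2}{\chi_2}\mathbf E\big[s(1+s)^N\big]\le\frac{a^2}{\chi_2m_j}\mathbf Ee^{(N+m_j)s}\le\frac{a^2C_1^{r_j}}{\chi_2m_j}=:B_j .$$
Consequently, $G_j^2/B_j\ge c\,e^{-Cm_j\Delta_j}/m_j$.

For $i\ne j$, the sets $\{X^i\in U_i\}$ and $\{X^j\in U_j\}$ always intersect in measure $|U_i||U_j|$. So by (6) and (10), for large $N$,
$$\mathbf E_0(\phi_i\phi_j)=a^2|U_i||U_j|\big(1+\chi_2|U_i||U_j|\big)^N\le CN^{1/6}G_iG_j .$$
Since $\Delta_k\le N^{-2/3}$, Lemma 6.1 applies for large $N$, and gives the result. □

**Proof of Corollary 4.1.** Let $\nu_0$ and $\nu_1$ be the distributions on $\{-1,1\}$ with means $0$ and $1/2$. Any density estimate has the form $g(x)(1+yh(x))$ with $|h|\le1$, and replacing $g$ by $1$ does not increase its risk. Take the candidates $1+y\hat f_j(x)$, with $\hat f_j$ as in the preceding proof.

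Under the null, the excess risk is
$$-\tfrac12\mathbf E_0\log(1-h^2)\ge\tfrac12\mathbf E_0h^2 .$$
Under prior $j$, we have $\mathbf E_j\log(1+Y_0h)\le\mathbf E_j(Y_0h)$. Also, $\hat f_j$ is a conditional mean of $Y_0$ on each of its intervals, so
$$\mathbf E_j\log(1+Y_0\hat f_j)\ge\tfrac12\mathbf E_j\hat f_j^2=\tfrac12\operatorname{gain}_j(\hat f_j).$$
Thus (4) holds with all remainders doubled, and the preceding proof applies. □
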